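# Limit laws and attainable rates for sample solutions of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal solutions of a linear semidefinite program in which a covariance matrix is replaced by its sample estimate. We assume that the true problem has a unique solution and that the asymptotic covariance of the estimate has full rank. Neither nondegeneracy nor strict complementarity is assumed. We show that the suitably scaled set of sample solutions has a nontrivial limit law, and we determine all possible rates. For sample size $N$ they are exactly $N^{-1/2}$ and $N^{-\beta}$ with rational $\beta\in(0,1/3]$. Under strict complementarity exactly two rates occur, $N^{-1/2}$ and $N^{-1/4}$. The limit is normal if and only if nondegeneracy and strict complementarity both hold. We also construct confidence regions that do not use the rate, and give a minimum trace factor analysis problem with rate $N^{-1/3}$.

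**Keywords** Semidefinite programming · Statistical inference · Rates of convergence · Strict complementarity · Puiseux series · Minimum trace factor analysis

**Mathematics Subject Classification** 62F12 · 90C22 · 90C31 · 14P10

## 1 Introduction

Let $A_1,\dots,A_n$ be linearly independent symmetric $p\times p$ matrices, let $\mathcal A(x):=\sum_i x_iA_i$, and let $c\in\mathbb R^n$ be nonzero. Consider the semidefinite programming (SDP) problem

$$\min_{x\in\mathbb R^n} c^\top x\quad\text{subject to}\quad \Sigma+\mathcal A(x)\succeq0, \tag{1.1}$$

with optimal value $\vartheta(\Sigma)$ and set of optimal solutions $\mathrm{Sol}(\Sigma)$. In the *true* problem, $\Sigma$ is a population covariance matrix $\Sigma_0$. In the *sample* problem, it is the sample covariance matrix $S$ of $N$ independent observations. An example is minimum trace factor analysis (MTFA), where $\mathcal A(x)=\mathrm{diag}(x)$ and $c$ is the vector of ones.

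Shapiro [17, Theorem 3] proved that sample solutions are asymptotically normal at rate $N^{-1/2}$ if the true solution is unique and nondegenerate and strict complementarity holds. These conditions are generic, but structured models often violate them. In MTFA, nondegeneracy fails whenever the reduced rank $r$ satisfies $(p-r)(p-r+1)/2>p$, which is the usual case of a few common factors.

Several results go beyond this regular case. Non-normal limits at rate $N^{-1/2}$ are classical in stochastic programming (Shapiro [16], King and Rockafellar [12]). Bonnans and Shapiro [5, Chapter 4 and Section 5.3] derive Lipschitz and square-root expansions of solutions under second order conditions. Square-root sensitivity bounds under strict complementarity are given by Ding and Udell [7]. For linear programs, Klatt et al. [13] and Liu et al. [14] obtain limit laws without nondegeneracy. There the solution set is Lipschitz in the data, so the rate does not change. Drton [8] uses semialgebraic geometry to study likelihood ratios at singularities; see Concordet [6] for semidefinite rank constraints. To our knowledge, the possible rates for SDP solutions have not been determined.

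In this paper we drop both nondegeneracy and strict complementarity, and impose no second order condition. We add one assumption that is not needed in [17]: the asymptotic covariance of $S$ has full rank. This holds for every nonsingular normal population. When $\mathrm{Sol}(\Sigma_0)=\{x^*\}$, we prove that $N^{\alpha/2}(\mathrm{Sol}(S)-x^*)$ has a nontrivial limit in distribution for some $\alpha>0$, with the following classification.

| Conditions at $x^*$ | Exact set of possible $\alpha$ | Normal limit |
|---|---|---|
| nondegeneracy and strict complementarity | $\{1\}$, by [17] | always, by [17] |
| strict complementarity | $\{1/2,\,1\}$ | iff nondegeneracy holds |
| none | $(\mathbb Q\cap(0,2/3])\cup\{1\}$ | iff both conditions hold |

The central result is the gap in the last row: if the rate is not $N^{-1/2}$, then it is at best $N^{-1/3}$. The limit theorem and the gap remain valid for a nonempty bounded set of true solutions, with $\alpha=0$ allowed.

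Section 2 contains the perturbation analysis, and Sect. 3 the statistical results. In Sect. 4 we show that all the listed rates are attained. Section 5 treats MTFA, and Sect. 6 concludes.

We write $\mathbb S^p$ for the space of symmetric $p\times p$ matrices, $A\bullet B:=\mathrm{tr}(AB)$, and $A^\dagger$ for the Moore–Penrose inverse. "Almost every" (a.e.) refers to Lebesgue measure. For a nonempty compact set $K\subset\mathbb R^n$ we put $\|K\|:=\max_{x\in K}\|x\|$. As in [14], convergence of such sets, including convergence in distribution ($\Rightarrow$), refers to the Hausdorff metric. We use the basic facts of semialgebraic geometry from [4]: quantifier elimination, semialgebraic choice, generic continuity, and the convergent Puiseux expansion of a semialgebraic function of one variable.

## 2 Perturbation analysis in generic directions

The dual of (1.1) is

$$\max_{\Lambda\succeq0}\ -\Lambda\bullet\Sigma\quad\text{subject to}\quad \Lambda\bullet A_i=c_i,\quad i=1,\dots,n. \tag{2.1}$$

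Throughout the paper we assume the following.

**(A1)** The set $\mathrm{Sol}(\Sigma_0)$ is nonempty and bounded, and $\Sigma_0+\mathcal A(x)\succ0$ for some $x$ (Slater's condition).

We recall the standard consequences (cf. [5]). For $\Sigma$ in a small ball around $\Sigma_0$ there is no duality gap. The primal and dual solution sets are nonempty, convex, compact and uniformly bounded, and they have closed graphs. The function $\vartheta$ is convex and Lipschitz, and $-\partial\vartheta(\Sigma)$ is the dual solution set. A feasible pair $(x,\Lambda)$ is optimal iff $(\Sigma+\mathcal A(x))\Lambda=0$. In this section, functions of $\Sigma$ are set to zero outside this ball.

Fix $x^*\in\mathrm{Sol}(\Sigma_0)$. Put $\Upsilon:=\Sigma_0+\mathcal A(x^*)$ and $r:=\operatorname{rank}\Upsilon$, and let the columns of $E$ be an orthonormal basis of $\ker\Upsilon$. The point $x^*$ is *nondegenerate* if $h\mapsto E^\top\mathcal A(h)E$ maps onto $\mathbb S^{p-r}$. *Strict complementarity* holds if some dual solution at $\Sigma_0$ has rank $p-r$.

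We need a form of Puiseux's theorem with parameters (cf. Pawłucki [15]), and include its short proof.

**Lemma 1** *Let $f:(0,\infty)\times\mathbb S^p\to\mathbb R$ be semialgebraic. There are an integer $k\ge1$ and an open set of full measure such that the following holds for each $Z$ in this set. For small $t>0$ and $Z'$ near $Z$, either $f$ vanishes identically or*

$$f(t,Z')=t^a g(t^{1/k},Z'),$$

*where $g$ is analytic near $(0,Z)$ and $g(0,Z)\neq0$. The exponent $a$ belongs to a fixed finite subset of $k^{-1}\mathbb Z$.*

*Proof* The graph of $f$ lies in the zero set of a nonzero squarefree polynomial $P(t,Z,y)$. The discontinuities of $f$ lie in the zero set of a nonzero polynomial in $(t,Z)$. Multiply the latter by the discriminant, the leading coefficient and the lowest nonzero coefficient of $P$ with respect to $y$. Write the product as $t^jR(t,Z)$ with $R(0,\cdot)\not\equiv0$, and let $R(0,Z)\ne0$.

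On a small complex polydisc around $(0,Z)$ with $\{t=0\}$ removed, the roots of $P$ form an unramified covering. After the substitution $t=\tau^k$, with $k=(\deg P)!$, they become single-valued holomorphic functions. A root that is not identically zero has no zeros. By Cauchy's root bound, it and its reciprocal are $O(|t|^{-\deg P})$. It therefore equals $\tau^i g(\tau,Z')$, with $|i|\le k\deg P$, $g$ holomorphic and $g(0,\cdot)\not\equiv0$. By Hurwitz's theorem $g(0,\cdot)$ has no zeros. For real $t>0$ and real $Z'$, the continuous function $f$ coincides with one root. □

Apply the lemma to

$$\rho(t,Z):=\|\mathrm{Sol}(\Sigma_0+tZ)-x^*\|.$$

This function is bounded, and $\|c\|\rho(t,Z)\ge|\vartheta(\Sigma_0+tZ)-\vartheta(\Sigma_0)|$ for small $t$. The directional derivative $\vartheta'(\Sigma_0,Z)$ is the maximum of $-\Lambda\bullet Z$ over the dual solutions. These have positive trace because $c\ne0$. So the derivative is strictly decreasing along every line with direction $I$, and is therefore nonzero for a.e. $Z$.

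It follows that for $Z$ in an open set of full measure there is $a(Z)\in[0,1]$ with

$$0<\lim_{t\downarrow0,\ Z'\to Z}t^{-a(Z)}\rho(t,Z')<\infty. \tag{2.2}$$

The function $a(\cdot)$ is locally constant and takes finitely many values, all rational. Let $\alpha$ be the smallest of them.

**Proposition 1** *For a.e. $Z$ the limit*

$$H(Z):=\lim_{t\downarrow0,\ Z'\to Z}t^{-\alpha}\big(\mathrm{Sol}(\Sigma_0+tZ')-x^*\big) \tag{2.3}$$

*exists and is a nonempty compact convex set. The map $H$ is semialgebraic, satisfies $H(sZ)=s^\alpha H(Z)$ for $s>0$, and differs from $\{0\}$ on a set of positive measure.*

*Proof* By (2.2), the sets in (2.3) are uniformly bounded near $(0,Z)$ for a.e. $Z$. For each $u\in\mathbb Q^n$, apply Lemma 1 to their support function evaluated at $u$. Outside a countable union of null sets, all these functions converge as $(t,Z')\to(0,Z)$. The support functions have a common Lipschitz constant, so they converge uniformly on the unit sphere. This is Hausdorff convergence.

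Quantifier elimination shows that $H$ is semialgebraic, and rescaling $t$ gives homogeneity. By (2.2), $\|H(Z)\|>0$ a.e. on the nonempty open set where $a(Z)=\alpha$. □

To restrict the values of $a(Z)$, we apply Lemma 1 to the optimal value. For a.e. $Z$ and for $Z'$ near $Z$,

$$\vartheta(\Sigma_0+tZ')=\sum_\kappa w_\kappa(Z')t^\kappa,$$

and the series is analytic in $(t^{1/k},Z')$. Thus $\vartheta$ is differentiable at $\Sigma_0+tZ$ for small $t>0$. The dual solution there is unique and equals

$$\Lambda(t)=-\sum_\kappa\nabla w_\kappa(Z)\,t^{\kappa-1}. \tag{2.4}$$

Each set $\{w_\kappa=0,\ \nabla w_\kappa\ne0\}$ is empty or a smooth hypersurface. Hence a.e. $Z$ satisfies

$$\nabla w_\kappa(Z)\ne0\ \Longrightarrow\ w_\kappa(Z)\neq0\qquad\text{for all }\kappa. \tag{2.5}$$

We call $Z$ *generic* if (2.2), (2.4) and (2.5) hold.

Fix a generic $Z$ and write $a=a(Z)$. Choose a semialgebraic curve $x(t)\in\mathrm{Sol}(\Sigma_0+tZ)$ with $\|x(t)-x^*\|=\rho(t,Z)$, and put

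$$Y(t):=\Sigma_0+tZ+\mathcal A(x(t)),\qquad X(t):=Y(t)-\Upsilon=O(t^a).$$

Both $Y$ and $\Lambda$ are bounded convergent Puiseux series. They are positive semidefinite, and $Y\Lambda=0$. For every dual solution $\Lambda_0$ at $\Sigma_0$ we have

$$\frac{d}{dt}\vartheta(\Sigma_0+tZ)=-\Lambda(t)\bullet Z,\qquad \Lambda_0\bullet Y(t)=\vartheta(\Sigma_0+tZ)-\vartheta(\Sigma_0)+t\Lambda_0\bullet Z. \tag{2.6}$$

The next lemma shows that an exponent in $(1/2,1)$ forces a fractional power in the dual curve.

**Lemma 2** *If $1/2<a<1$, then the series $\Lambda(t)$ has a nonzero term with a noninteger exponent.*

*Proof* Suppose that $\Lambda(t)$ is analytic at $0$. For $t>0$ let $P=P(t)$ be the orthogonal projector onto $\ker\Lambda(t)$. For small $t$, a fixed set of columns $F(t)$ of $\Lambda(t)$ is a basis of its range. So $P=I-F(F^\top F)^{-1}F^\top$ is meromorphic and bounded, and hence $P=P_0+O(t)$.

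Write $x(t)=x^*+t^ah+o(t^a)$, where $h\ne0$. Comparing the coefficients of $t^a$ in $Y=PYP$ gives $\mathcal A(h)=P_0\mathcal A(h)P_0$. Also

$$E^\top\mathcal A(h)E=\lim_{t\downarrow0}t^{-a}E^\top YE\succeq0.$$

Let $s=t^{a'}$ with $1/2<a'<a$, and consider $Y+s\mathcal A(h)+Cs^2I$ in the decomposition $\operatorname{range}\Upsilon\oplus\ker\Upsilon$. Its first diagonal block has a positive definite limit. Its off-diagonal block is $O(s)$ and does not depend on $C$. Its second diagonal block dominates $Cs^2I$. The matrix is therefore positive semidefinite for a large constant $C$ and small $t$. Hence

$$0\preceq Y':=P\big(Y+s\mathcal A(h)+Cs^2I\big)P=Y+s\mathcal A(h)+O(st+s^2).$$

The remainder is $o(t)$, so $Y'=\Sigma_0+tZ_t+\mathcal A(x(t)+sh)$ with $Z_t\to Z$. Since $Y'\Lambda(t)=0$, the point $x(t)+sh$ belongs to $\mathrm{Sol}(\Sigma_0+tZ_t)$. Then $t^{-a}\rho(t,Z_t)\to\infty$, contrary to (2.2). □

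The first fractional power in the dual curve imposes two competing bounds on the primal curve.

**Lemma 3** *Let $a>1/2$. Suppose that $\Lambda(t)$ has a smallest noninteger exponent $\nu=m+\sigma$, where $m\ge0$ is an integer and $0<\sigma<1$. Then*

$$2a\le1+\sigma\qquad\text{and}\qquad \liminf_{t\downarrow0}\ t^{\sigma-1}\|E^\top Y(t)E\|>0. \tag{2.7}$$

*Proof* For a Puiseux series $f$, let $\Pi f$ be the sum of its terms with noninteger exponents. The operator $\Pi$ commutes with multiplication by analytic functions and preserves bounds $O(t^\gamma)$. By (2.4), (2.5) and the first identity in (2.6),

$$\Pi\,\vartheta(\Sigma_0+tZ)=wt^{\nu+1}+o(t^{\nu+1}),\qquad w\ne0. \tag{2.8}$$

*Step 1. Splitting off the large part of $\Lambda$.* We use Cholesky elimination with diagonal pivoting. Let $B(t)\succeq0$ be a bounded Puiseux series with $\Pi B=O(t^\nu)$, and suppose that $B$ is not $O(t^m)$. Let $\beta$ be its largest diagonal entry for small $t$, let $g$ be the corresponding column, and put $l:=g/\beta$. Then $l$ is bounded. The leading exponent of $\beta$ is less than $m$. It is therefore an integer, and at most $m-1$.

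Put $\hat\beta:=\beta-\Pi\beta$, $\hat l:=(g-\Pi g)/\hat\beta$ and $\delta:=l-\hat l=(\Pi g-l\,\Pi\beta)/\hat\beta$. Then

$$\beta\delta=O(t^\nu),\qquad\delta=O(t^{1+\sigma}). \tag{2.9}$$

The vector $\hat l$ is meromorphic and bounded, hence analytic. Moreover $\beta ll^\top=\hat\beta\hat l\hat l^\top+O(t^\nu)$. So $B-\beta ll^\top$ is again bounded and positive semidefinite, with noninteger part $O(t^\nu)$, and it has one more zero row than $B$.

Starting from $B=\Lambda$, after at most $p$ steps we obtain

$$\Lambda=\sum_j\beta_jl_jl_j^\top+t^mM,\qquad M\succeq0,\quad M=O(1),\quad Q:=\Pi M=O(t^\sigma). \tag{2.10}$$

The sum may be empty, and each of its terms satisfies (2.9). All terms of (2.10) are positive semidefinite, so $Yl_j=0$ and $YM=0$.

*Step 2. Transferring dual feasibility to $M$.* Write

$$Y=\tilde Y+\sum_{0<\gamma<1}t^\gamma Y_\gamma+o(t),\qquad \tilde Y:=\Upsilon+tY_1.$$

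Here $Y_\gamma=\mathcal A(x_\gamma)$ and $Y_1=Z+\mathcal A(x_1)$, where $x_\gamma$ and $x_1$ are coefficients of $x(t)$. Dual feasibility and optimality give

$$Y_\gamma\bullet\Lambda=c^\top x_\gamma,\qquad \tilde Y\bullet\Lambda=-\vartheta(\Sigma_0+tZ)+c^\top(x^*+tx_1). \tag{2.11}$$

Consider one term $\beta ll^\top$ of (2.10). By (2.9), $l=l^{(0)}+tl^{(1)}+o(t)$. Comparing coefficients in $Yl=0$ gives

$$\Upsilon l^{(0)}=0,\qquad Y_\gamma l^{(0)}=0,\qquad \Upsilon l^{(1)}+Y_1l^{(0)}=0.$$

Thus $\tilde Y\hat l=O(t^2)$ and $Y_\gamma\hat l=O(t)$. If a symmetric analytic matrix $D$ satisfies $D\hat l=O(t^i)$, then (2.9) yields

$$\beta\, l^\top Dl=\hat\beta\,\hat l^\top D\hat l+O(t^{\nu+i})+O(t^{\nu+1+\sigma}).$$

Hence $\Pi(\beta\,l^\top\tilde Yl)=o(t^{\nu+1})$ and $\Pi(\beta\,l^\top Y_\gamma l)=O(t^{\nu+1})$.

From now on, $\approx$ denotes equality up to $o(t^{1+\sigma})$. Apply $\Pi$ to (2.11), use (2.8) and (2.10), and divide by $t^m$. The result is

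$$Y_\gamma\bullet Q=O(t^{1+\sigma}),\qquad \tilde Y\bullet Q\approx-wt^{1+\sigma}. \tag{2.12}$$

*Step 3. Two identities.* From $YM=0$ we have $\Upsilon M=-XM$. Therefore

$$\Upsilon\bullet M=\mathrm{tr}(\Upsilon^\dagger\Upsilon M\Upsilon)=\mathrm{tr}(X\Upsilon^\dagger XM)=O(t^{2a})=o(t). \tag{2.13}$$

Write $M=M_0+tM_1+Q+O(t^2)$. By (2.13), $\Upsilon\bullet M_0=\Upsilon\bullet M_1=0$. Since $M_0\succeq0$, also $\Upsilon M_0=0$. By (2.12) and $Q=O(t^\sigma)$, there is a number $b$ with

$$\Upsilon\bullet M\approx\Upsilon\bullet Q\approx bt^{1+\sigma},\qquad Y_1\bullet Q=-(w+b)t^\sigma+o(t^\sigma).$$

These expansions and the first bound in (2.12) concern Puiseux series, so they can be differentiated termwise. With a dot denoting $d/dt$, we obtain

$$Y\bullet Q\approx-wt^{1+\sigma},\qquad Y\bullet t\dot Q\approx\big[(1+\sigma)b-\sigma(w+b)\big]t^{1+\sigma}=(b-\sigma w)t^{1+\sigma}.$$

The nonnegative function $s\mapsto Y(t)\bullet M(s)$ vanishes at $s=t$. Hence $Y\bullet\dot M=0$ and $Y\bullet M=0$. These two equations give, in turn,

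$$tY\bullet M_1\approx(\sigma w-b)t^{1+\sigma},\qquad Y\bullet M_0\approx\big((1-\sigma)w+b\big)t^{1+\sigma}.$$

Eliminating $b$, we arrive at

$$\sigma w\,t^{1+\sigma}\approx tX\bullet M_1+\Upsilon\bullet M, \tag{2.14}$$

$$(1-\sigma)w\,t^{1+\sigma}\approx Y\bullet M_0-\Upsilon\bullet M. \tag{2.15}$$

*Step 4. Estimates.* The right side of (2.14) is $O(t^{1+a}+t^{2a})=O(t^{2a})$. Since $w\ne0$, this proves $2a\le1+\sigma$.

Put $V:=M-M_0=O(t^\sigma)$. Since $YM_0=-YV$,

$$Y\bullet M_0=\mathrm{tr}(M_0^\dagger M_0YM_0)=\mathrm{tr}(M_0^\dagger V\Upsilon V)+\mathrm{tr}(M_0^\dagger VXV).$$

We have $\Upsilon V=-XM$, and so $V\Upsilon V=MX\Upsilon^\dagger XM$. By (2.13),

$$\mathrm{tr}(M_0^\dagger V\Upsilon V)-\Upsilon\bullet M=\mathrm{tr}\big[X\Upsilon^\dagger X\,(MM_0^\dagger M-M)\big]=O(t^{2a+\sigma})\approx0.$$

Also $(I-EE^\top)V=\Upsilon^\dagger\Upsilon V=O(t^a)$ and $E^\top XE=E^\top YE$. Hence

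$$VXV=VE\,(E^\top YE)\,E^\top V+O(t^{2a+\sigma}).$$

Now (2.15) gives $(1-\sigma)|w|\,t^{1+\sigma}\le Ct^{2\sigma}\|E^\top YE\|+o(t^{1+\sigma})$ for a constant $C$. This proves the second assertion. □

**Theorem 1** *Suppose that (A1) holds. Then $a(Z)\notin(2/3,1)$ for a.e. $Z$. If in addition $\mathrm{Sol}(\Sigma_0)=\{x^*\}$ and strict complementarity holds, then $a(Z)\in\{1/2,1\}$ for a.e. $Z$.*

*Proof* Let $Z$ be generic with $1/2<a<1$. By Lemmas 2 and 3, (2.7) holds for some $\sigma\in(0,1)$. Since $E^\top YE=O(t^a)$, its second part gives $a\le1-\sigma$. Adding $2a\le1+\sigma$, we get $3a\le2$.

Suppose now that $x^*$ is unique and that a dual solution $\Lambda_0$ has rank $p-r$. By (2.6), $\Lambda_0\bullet Y=O(t)$, and so $E^\top YE=O(t)$. This is incompatible with (2.7), so $a\notin(1/2,1)$.

Uniqueness gives $a>0$. Suppose that $a<1/2$, and write $x(t)=x^*+t^ah+o(t^a)$ with $h\ne0$. Since $Y$ is bounded and positive semidefinite, $E^\top YE=O(t)$ implies $YE=O(t^{1/2})$. Hence $\mathcal A(h)E=0$. For small $\varepsilon>0$, the matrix $\Upsilon+\varepsilon\mathcal A(h)$ is then positive semidefinite and annihilates $\Lambda_0$. So $x^*+\varepsilon h$ is optimal, a contradiction. □

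## 3 Statistical inference

For i.i.d. observations with finite fourth moments,

$$Z_N:=N^{1/2}(S-\Sigma_0)\Rightarrow\mathcal Z,$$

where $\mathcal Z$ is a centered normal element of $\mathbb S^p$. Let $\Gamma$ be its covariance operator. We assume the following.

**(A2)** The observations are i.i.d. with finite fourth moments, and $\Gamma$ has full rank $d:=p(p+1)/2$.

Under (A2), $\mathcal Z$ has a positive density on $\mathbb S^p$. Also $\Sigma_0\succ0$, so Slater's condition is automatic. The set $\mathrm{Sol}(S)$ is always nonempty and compact. Indeed, $x=0$ is feasible, and by (A1) there is no $h\ne0$ with $\mathcal A(h)\succeq0$ and $c^\top h\le0$.

**Theorem 2** *Suppose that (A1) and (A2) hold. Then there are $x^*\in\mathrm{Sol}(\Sigma_0)$ and a rational number $\alpha$ such that*

$$N^{\alpha/2}\big(\mathrm{Sol}(S)-x^*\big)\Rightarrow H(\mathcal Z), \tag{3.1}$$

*where $H$ is given by (2.3), and $H(\mathcal Z)$ is not almost surely equal to a fixed singleton. Moreover:*

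*(i) either $\alpha=1$ or $0\le\alpha\le2/3$;*

*(ii) if the true solution is unique, then $\alpha>0$;*

*(iii) if the true solution is unique and strict complementarity holds, then $\alpha\in\{1/2,1\}$.*

*Proof* Take any $x^*\in\mathrm{Sol}(\Sigma_0)$, with the corresponding $\alpha$ and $H$. Suppose that $H=\{h\}$ a.e. for a fixed vector $h$. Then $h\ne0$ by Proposition 1, and homogeneity forces $\alpha=0$. In this case replace $x^*$ by $x^*+h$, which is also optimal. The new exponent is positive, so the new $H$ is not a.e. a fixed singleton.

We have $S=\Sigma_0+tZ_N$ with $t=N^{-1/2}$, and (2.3) holds at $Z=\mathcal Z$ with probability one. The extended continuous mapping theorem [20, Theorem 18.11] gives (3.1). Assertions (i) and (iii) follow from Theorem 1. Under uniqueness $\rho(t,Z)\to0$, which gives (ii). □

**Remark 1** If the sample solution $\hat x_N$ is unique, then (3.1) is an ordinary limit law for $N^{\alpha/2}(\hat x_N-x^*)$. In general the rate is that of the sample solution farthest from $x^*$. For $\alpha<1$ the limit may have an atom at $\{0\}$, of mass less than one. For $\alpha=1$ there is no such atom, since then $a(Z)=1$ a.e.

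We next show that the sufficient conditions of [17] are also necessary.

**Theorem 3** *Suppose that (A1) and (A2) hold and that $\mathrm{Sol}(\Sigma_0)=\{x^*\}$. The following are equivalent.*

*(a) The point $x^*$ is nondegenerate and strict complementarity holds.*

*(b) Almost surely $H(\mathcal Z)$ is a singleton $\{h(\mathcal Z)\}$, and $h(\mathcal Z)$ is normal, with any mean and any, possibly singular, covariance matrix.*

*(c) For some measurable selection $\hat x_N\in\mathrm{Sol}(S)$, the sequence $N^{1/2}(\hat x_N-x^*)$ converges in distribution to an integrable vector with mean zero.*

*Proof* (a)⇒(b). By [17, Theorem 1], under (a) all selections of $\mathrm{Sol}(\cdot)$ are differentiable at $\Sigma_0$, with the same derivative. Hence $\alpha=1$, and $H$ is single-valued and linear.

(b)⇒(c). Write $\mathcal Z=R\,\Gamma^{1/2}\Theta$, where $R^2\sim\chi_d^2$ and $\Theta$ is independent of $R$ and uniform on the unit sphere of $\mathbb S^p$. Take any $u$ for which $\zeta:=u^\top h(\mathcal Z)$ is not almost surely zero. Such $u$ exist by Theorem 2. By homogeneity, $|\zeta|=R^\alpha\phi(\Theta)$ for a semialgebraic function $\phi\ge0$.

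We claim that $L:=\operatorname{ess\,sup}\phi$ is finite. Otherwise each semialgebraic set $\{\phi>s\}$ has positive measure, and so contains a spherical cap. The supremum of the radii of these caps is a positive semialgebraic function of $s$. It is therefore bounded below by a power of $1/s$ for large $s$. Then $\phi(\Theta)$, and hence $\zeta$, has an infinite moment, which is impossible for a normal variable.

For $0<L'<L$ we have

$$\Pr(\phi(\Theta)>L')\Pr(R^\alpha>s/L')\le\Pr(|\zeta|>s)\le\Pr(R^\alpha>s/L).$$

Thus $\log\Pr(|\zeta|>s)\sim-\frac12(s/L)^{2/\alpha}$ as $s\to\infty$. Since $\zeta$ is normal, $\alpha=1$ and $\zeta$ has variance $L^2$. The upper bound now reads $\Pr(|\zeta|>s)=O(s^{d-2}e^{-s^2/(2L^2)})$, which excludes a nonzero mean. So $h(\mathcal Z)$ is centered, and (c) follows from (3.1).

(c)⇒(a). Put $t=N^{-1/2}$ and $h_N=(\hat x_N-x^*)/t$. By tightness and Skorokhod's representation, we may assume that $(Z_N,h_N)\to(\mathcal Z,h)$ almost surely along a subsequence, with $\mathbb Eh=0$. Let

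$$K_N:=Z_N+\mathcal A(h_N),\qquad K:=\mathcal Z+\mathcal A(h),\qquad\mathcal B(\cdot):=E^\top\mathcal A(\cdot)E.$$

Since $\Upsilon+tK_N\succeq0$, we have $E^\top KE\succeq0$. This matrix has mean zero, so

$$E^\top\mathcal ZE+\mathcal B(h)=0\quad\text{almost surely}. \tag{3.2}$$

By (A2) it follows that $\mathcal B$ is onto. This is nondegeneracy.

Let $\Lambda$ be a dual solution at $\Sigma_0$, and suppose that strict complementarity fails. Then the orthogonal projector $J$ onto $\ker(E^\top\Lambda E)$ is nonzero. Consider the positive semidefinite symmetric bilinear form

$$\psi(B,B'):=\mathrm{tr}(\Lambda B\Upsilon^\dagger B'),$$

which is the usual curvature term of [5, 17]. Let $g$ minimize $\psi(\mathcal A(g),\mathcal A(g))$ subject to $\mathcal B(g)=J$, and put $D:=\mathcal A(g)$.

We first show that $\psi(K,D)\ge0$ almost surely. The Schur complement of $\Upsilon+tK_N$ gives $E^\top K_NE\succeq tE^\top K\Upsilon^\dagger KE+o(t)$. Hence

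$$\Lambda\bullet K_N\ge t\psi(K,K)+o(t).$$

Let $s,\varepsilon>0$ and $K':=K+sD$, so that $E^\top K'E=sJ$. Since $\mathcal B$ is onto, there are $K_N'\in Z_N+\mathcal A(\mathbb R^n)$ with $K'_N\to K'$ and

$$E^\top K_N'E=sJ+t\big(E^\top K'\Upsilon^\dagger K'E+\varepsilon I\big).$$

Then $\Upsilon+tK_N'\succeq0$ for large $N$. The objective differs by a constant from $\Lambda\bullet(S+\mathcal A(x))$, so optimality of $\hat x_N$ yields

$$\Lambda\bullet K_N\le\Lambda\bullet K_N'=t\big(\psi(K',K')+\varepsilon\operatorname{tr}\Lambda\big).$$

Therefore $\psi(K,K)\le\psi(K+sD,K+sD)$ for all $s>0$, and $\psi(K,D)\ge0$. This variable has mean zero, so it vanishes almost surely.

By the choice of $g$, the functional $\psi(\mathcal A(\cdot),D)$ vanishes on $\ker\mathcal B$. It thus equals $\Omega\bullet\mathcal B(\cdot)$ for a fixed matrix $\Omega$. Together with (3.2), this gives $\psi(Z,D)=\Omega\bullet E^\top ZE$ for a.e. $Z$, and hence for all $Z$. Taking $Z=D-EJE^\top$, we get $\psi(D,D)=0$, that is, $\Upsilon^\dagger D\Lambda=0$. Also $E^\top D\Lambda=JE^\top\Lambda=0$. So $D\Lambda=0$.

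On $\ker\Lambda=\operatorname{range}\Upsilon\oplus\operatorname{range}(EJ)$, the matrix $\Upsilon+\varepsilon D$ has a first diagonal block with a positive definite limit, an off-diagonal block $O(\varepsilon)$, and second diagonal block $\varepsilon I$. It is therefore positive semidefinite for small $\varepsilon>0$, and it annihilates $\Lambda$. So $x^*+\varepsilon g$ is optimal. Since $g\ne0$, this contradicts uniqueness. □

In practice neither $\alpha$ nor $H$ is known. We combine the numerical delta method (Dümbgen [9], Hong and Li [11]) with the idea of learning a rate from several scales (Bertail et al. [3]).

Let $\hat x_N\in\mathrm{Sol}(S)$ be a measurable selection, and let $\hat\Gamma\succeq0$ be a consistent estimate of $\Gamma$. Let $\xi$ be a standard normal element of $\mathbb S^p$, independent of the data. For a level $\pi$, denote by $q_N(\varepsilon)$ the conditional $\pi$-quantile, given the data, of

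$$\big\|\mathrm{Sol}(S+\varepsilon\hat\Gamma^{1/2}\xi)-\hat x_N\big\|,$$

where $\|\emptyset\|:=0$. Define

$$\hat q_N:=q_N(N^{-1/3})^2\big/q_N(N^{-1/6}),$$

with $\hat q_N:=0$ if the denominator vanishes.

**Proposition 2** *Suppose that (A1) and (A2) hold, that $\mathrm{Sol}(\Sigma_0)=\{x^*\}$, and that $\Pr(H(\mathcal Z)=\{0\})<\pi<1$. Then*

$$\Pr\big(\|\mathrm{Sol}(S)-x^*\|\le\hat q_N\big)\to\pi.$$

*Proof* Since $\|H(\mathcal Z)\|=R^\alpha\|H(\Gamma^{1/2}\Theta)\|$ and $\alpha>0$, its distribution function is continuous and strictly increasing on $(0,\infty)$. Its $\pi$-quantile $q$ is positive.

Let $\varepsilon$ be $N^{-1/3}$ or $N^{-1/6}$. Then $(S-\Sigma_0)/\varepsilon$, $(\hat x_N-x^*)/\varepsilon^\alpha$ and $\hat\Gamma-\Gamma$ tend to zero in probability. Along any subsequence on which they converge almost surely, (2.3) gives

$$\varepsilon^{-\alpha}\big\|\mathrm{Sol}(S+\varepsilon\hat\Gamma^{1/2}\xi)-\hat x_N\big\|\to\|H(\Gamma^{1/2}\xi)\|$$

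for a.e. $\xi$. Hence $\varepsilon^{-\alpha}q_N(\varepsilon)\to q$ in probability. Since $2/3-1/6=1/2$, we get $N^{\alpha/2}\hat q_N\to q$ in probability. The claim follows from (3.1). □

Thus the ball of radius $\hat q_N$ around $\hat x_N$ has asymptotic coverage at least $\pi$. The coverage tends to $\pi$ if the sample solution is unique.

## 4 Attainable rates

We now show that Theorem 2 lists the positive exponents exactly. The construction uses chains of $2\times2$ blocks. Such chains are familiar from conic representations of rational powers (Ben-Tal and Nemirovski [2]) and from examples for error bounds (Sturm [18]).

Let $q\ge2$ be rational, and write $q=1+k/m$ with integers $k\ge m\ge1$. For $y=(y_0,\dots,y_{k-1})$ and $y_k:=0$, let $G(y)$ be block diagonal with blocks

$$\begin{bmatrix}1&y_0\\y_0&y_m\end{bmatrix},\qquad\begin{bmatrix}y_{j-1}&y_j\\y_j&y_{j+1}\end{bmatrix},\quad j=1,\dots,k-1.$$

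Write $G(y)=G_0+\mathcal G(y)$ with $\mathcal G$ linear. Note that $G_0\succeq0$.

**Lemma 4** *Let $0<\varepsilon\le1$. If $G(y)+\varepsilon I\succeq0$, then $\|y\|\le C\varepsilon^{1/q}$, with $C$ independent of $\varepsilon$. This matrix inequality has a solution $y(\varepsilon)$ with $\varepsilon^{-1/q}y(\varepsilon)\to(1,0,\dots,0)$ as $\varepsilon\downarrow0$.*

*Proof* Put $\mu_j:=|y_j|+\varepsilon$. The blocks give $\mu_0^2\le6\mu_m$ and $\mu_j^2\le4\mu_{j-1}\mu_{j+1}$. So the sequence $2^{j^2}\mu_j$ is log-convex. Since $\mu_k=\varepsilon$, it follows that $\mu_j\le C_1\mu_0^{1-j/k}\varepsilon^{j/k}$ for a constant $C_1$. Taking $j=m$ gives $\mu_0=O(\varepsilon^{m/(k+m)})=O(\varepsilon^{1/q})$. The same bound then holds for every $\mu_j$. For the second assertion take $y_j(\varepsilon)=\varepsilon^{(1+j/m)/q}$. □

**Theorem 4** *For every $\alpha\in(\mathbb Q\cap(0,2/3])\cup\{1\}$ there is a problem (1.1), with a nonsingular normal population and a unique true solution, whose exponent in Theorem 2 is $\alpha$. It can be chosen so that $0\notin H(\mathcal Z)$ with positive probability, and hence no selection of sample solutions converges faster. For $\alpha\in\{1/2,1\}$ it can also be chosen to satisfy strict complementarity.*

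*Proof* For $\alpha=1$ take $p=n=1$ and $A_1=c=1$. For the other exponents we construct problems that satisfy Slater's condition and have the unique solution $0$. Moving the origin to a strictly feasible point makes the constant matrix positive definite and only translates the solution sets. That matrix then serves as the covariance of a normal population.

It suffices to prove two facts about the problem perturbed by $tZ$. All solutions are $O(t^\alpha)$ for every $Z$. On a nonempty open set of $Z$, all solutions have norm at least a positive multiple of $t^\alpha$. Below, $Z$ is partitioned conformally into blocks $Z_{ij}$, $0\le i,j\le2$.

*Case 1: $\alpha=1/q\in(0,1/2]$.* In the variables $(u,v,y)$, minimize $u$ subject to

$$\begin{bmatrix}1+y_0&0&0\\0&u&v^\top\\0&v&G(y)+uI\end{bmatrix}+tZ\succeq0. \tag{4.1}$$

For $t=0$, Slater's condition holds, and by Lemma 4 the only solution is $0$. For $t>0$, the optimal value $u$ is $O(t)$. Hence $y=O(t^{1/q})$ by Lemma 4, and $v=O(t^{1/2})$. This is the upper bound.

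Now let $Z_{10}\ne0$ and $Z_{22}\succ(Z_{11}+1)I$. Take the Schur complement of the first diagonal entry in (4.1). Feasibility requires

$$u\ge-tZ_{11}+\frac{t^2Z_{10}^2}{1+y_0+tZ_{00}}. \tag{4.2}$$

For the vector $y=y(t)$ of Lemma 4, equality in (4.2) is feasible when $t$ is small. Indeed, $v$ can be chosen to cancel the off-diagonal block of the Schur complement, and its last block is

$$G(y(t))+t(Z_{22}-Z_{11}I)+O(t^2)\succeq G(y(t))+tI\succeq0.$$

The right side of (4.2) is strictly decreasing in $y_0$. So every optimal solution has $y_0\ge y_0(t)=t^{1/q}$.

For $q=2$ take $k=m=1$. Then $\Upsilon=\mathrm{diag}(1,0,1,0)$, and $\mathrm{diag}(0,\frac12,0,\frac12)$ is a strictly complementary dual solution.

*Case 2: $\alpha=q/(2q-1)\in(1/2,2/3]$.* Let $\mathcal G^*$ be the adjoint of $\mathcal G$. In the variables $(u,v,V)$, with $V\in\ker\mathcal G^*$, minimize $u+G_0\bullet V$ subject to

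$$\begin{bmatrix}1&\operatorname{tr}V&0\\\operatorname{tr}V&u&v^\top\\0&v&V\end{bmatrix}+tZ\succeq0. \tag{4.3}$$

By Lemma 4, $\mathcal G(y)\succeq0$ only for $y=0$. By separation, $\ker\mathcal G^*$ contains a positive definite matrix, so Slater's condition holds. For $t=0$ we have $V\succeq0$ and $u\ge(\operatorname{tr}V)^2$, so the only solution is $0$.

For $t>0$, take again the Schur complement of the first diagonal entry. At an optimum its first row vanishes, because $u$ and $v$ are free. Hence $u=O(t+\|V\|^2)$ and $v=O(t)$. Its last block is $W:=V+tZ_{22}-t^2Z_{20}Z_{20}^\top/(1+tZ_{00})$. An optimal $W$ solves

$$\min_{W\succeq0}\ \frac{(\operatorname{tr}W+\eta_t)^2}{1+tZ_{00}}+G_0\bullet W\quad\text{subject to}\quad\mathcal G^*(W)=t\zeta_t, \tag{4.4}$$

where $\eta_t=O(t)$ and $\zeta_t=\mathcal G^*(Z_{22})+O(t)$ do not depend on $W$. For $\varepsilon>0$, SDP duality gives

$$\min_{W\succeq0,\ \mathcal G^*(W)=t\zeta_t}(G_0+\varepsilon I)\bullet W=\max_{G(y)+\varepsilon I\succeq0}-t\zeta_t^\top y. \tag{4.5}$$

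The minimum is attained, since the problem on the right is strictly feasible and bounded.

Take $\varepsilon=t^\alpha$, so that $t\varepsilon^{1/q}=\varepsilon^2$. By Lemma 4 the value of (4.5) is $O(\varepsilon^2)$. Its minimizer shows that the value of (4.4) is $O(\varepsilon^2)$ as well. So every solution of (4.4) has $\operatorname{tr}W=O(\varepsilon)$ and $G_0\bullet W\le C\varepsilon^2$, with $C$ depending on $Z$. This is the upper bound.

Now let the first coordinate of $\mathcal G^*(Z_{22})$ be less than $-1$. Fix $L$ with $L^{1/q}>C$. Apply (4.5) with $L\varepsilon$ in place of $\varepsilon$, and insert $y=y(L\varepsilon)$. For small $t$, every solution of (4.4) satisfies

$$C\varepsilon^2+L\varepsilon\operatorname{tr}W\ge t(L\varepsilon)^{1/q}=L^{1/q}\varepsilon^2.$$

Thus $\operatorname{tr}W$, and with it $\|V\|$, is at least a positive multiple of $t^\alpha$. □

## 5 Factor analysis

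In MTFA, (A1) always holds, and the solution $\hat x_N$ is unique, as is $x^*$ (Ten Berge et al. [19]). Dual feasibility means that $\Lambda\succeq0$ has unit diagonal.

**Theorem 5** *Suppose that (A2) holds. In MTFA, $N^{\alpha/2}(\hat x_N-x^*)$ converges in distribution to a nonconstant vector, where $\alpha=1$ or $\alpha$ is a rational number in $(1/2,2/3]$. Under strict complementarity $\alpha=1$. If $(p-r)(p-r+1)/2>p$, then the limit is not normal, and $N^{1/2}(\hat x_N-x^*)$ has no limit law with mean zero.*

*Proof* Let $Z$ be generic and put $\Lambda_0:=\lim_{t\downarrow0}\Lambda(t)$. By (2.6), $\Lambda_0\bullet Y=o(t)$. The diagonal of $Y\Lambda_0=X\Lambda_0$ is $x(t)-x^*+O(t)$. Since $Y$ and $\Lambda_0$ are bounded and positive semidefinite, $\|Y\Lambda_0\|^2=O(\Lambda_0\bullet Y)$. Hence

$$\|x(t)-x^*\|=O\big((\Lambda_0\bullet Y)^{1/2}+t\big). \tag{5.1}$$

So $a(Z)>1/2$, and the first two assertions follow from Theorem 2. The dimension inequality excludes nondegeneracy, so the last assertion follows from Theorem 3. □

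The cube-root rate occurs in a model with five variables and two factors.

**Proposition 3** *Let $\Sigma_0=\gamma_1\gamma_1^\top+\gamma_2\gamma_2^\top+I_5$, where $\gamma_1=(2,-1,-1,0,0)^\top$ and $\gamma_2=(1,0,0,1,-1)^\top$, and suppose that (A2) holds. Then in MTFA, $N^{1/3}(\hat x_N-x^*)$ has a nonconstant, non-normal limit law.*

*Proof* Let $F$ be the $5\times3$ matrix with rows $(1,0,0)$, $(1,1,0)$, $(1,-1,0)$, $(0,0,1)$ and $(1,0,1)$. Its columns span the kernel of $\gamma_1\gamma_1^\top+\gamma_2\gamma_2^\top$. The only $W\succeq0$ for which $FWF^\top$ has unit diagonal is

$$W=\begin{bmatrix}1&0&-1/2\\0&0&0\\-1/2&0&1\end{bmatrix}.$$

So $x^*=-(1,\dots,1)^\top$, and $\Lambda_0=FWF^\top$ is the unique dual solution. The map $h\mapsto F^\top\mathrm{diag}(h)F$ is a bijection onto the symmetric $3\times3$ matrices with zero $(2,3)$ entry.

Let $Z$ be generic with $z:=(F^\top ZF)_{23}\ne0$. For $x\in\mathbb R^5$ put $T:=F^\top(\Sigma_0+tZ+\mathrm{diag}(x))F$. Then $T_{23}=tz$, and the objective differs by a constant from $W\bullet T=T_{11}-T_{13}+T_{33}$. At the optimum $T\succeq0$ and $W\bullet T=\Lambda_0\bullet Y=o(t)$, so $T_{33}=o(t)$. Since $T_{22}T_{33}\ge t^2z^2$, we get $T_{22}/t\to\infty$. Thus $a(Z)<1$, and $a(Z)\le2/3$ by Theorem 1.

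Conversely, choose $x$ so that $T_{22}=t^{2/3}$, $T_{11}=T_{33}=Ct^{4/3}$ and $T_{12}=T_{13}=0$. Then $x-x^*=t^{2/3}(-1,\frac12,\frac12,0,0)^\top+O(t)$. By the Schur complement, this point is feasible for small $t$ if $T\succeq C_0t^{4/3}I$, where $C_0$ does not depend on $C$. That inequality holds for small $t$ when $C>C_0+z^2$. So $\Lambda_0\bullet Y=O(t^{4/3})$ at the optimum, and (5.1) gives $a(Z)\ge2/3$. Hence $\alpha=2/3$, and Theorem 5 applies. □

## 6 Conclusion

For a unique true solution and $\Gamma$ of full rank, Theorems 2–4 give a limit law for the sample solutions, the exact list of possible rates, and a necessary and sufficient condition for normality.

Puiseux expansions and analyticity have been used before to study the SDP central path (Halická [10], Basu and Mohammad-Nezhad [1]). The additional ingredient here is that sampling noise points in a generic direction. This makes the first fractional power of the dual solution visible in the optimal value, and the two resulting identities (2.14) and (2.15) produce the gap between $N^{-1/2}$ and $N^{-1/3}$.

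The results concern a fixed population and are not uniform in $\Sigma_0$. They do not cover singular $\Gamma$, for which the noise may concentrate on exceptional directions. Finally, the map $H$ is described by the limit (2.3) and not by a closed formula. Proposition 2 shows that confidence regions can be constructed without one.
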